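# A sharp threshold for the optimality of AIC on lists of models closed under intersection

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider estimating the drift of a Brownian motion by least squares on a model chosen from a list. The noise level is known, the regressors have a bounded condition number, and the list is closed under intersection but otherwise arbitrary. We give a necessary and sufficient condition for the existence of an estimator, of any kind, that does asymptotically as well as the best model, uniformly in the drift. The condition is that each model has at most $(e/2)^{k/2}$ extensions by $k$ regressors, up to a subexponential factor. Below this growth rate AIC is such an estimator, and at the critical rate AIC with penalty $2+o(1)$ is one. Under a homogeneity condition we also find the exact factor lost above the threshold. Closure under intersection cannot be dropped: on some lists a selection rule is efficient although no criterion with a non-random penalty is.

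**Keywords** AIC · Asymptotic efficiency · Oracle · Risk inflation · Brownian motion · White noise

## 1 Introduction

The main justification of the criterion of Akaike (1973) is asymptotic efficiency: to first order, the selected model predicts as well as the best model in the list. Shibata (1981), Li (1987) and Shao (1997) proved this under summability conditions on the risks of the candidates. Kneip (1994) gave a non-asymptotic version for nested models. Birgé and Massart (2007) covered lists in which the number of models grows subexponentially with the dimension; see also Tibshirani and Rosset (2019). These conditions are sufficient only. At the other extreme, selection among all subsets costs a logarithmic factor (Foster and George 1994). These results do not locate the boundary between the two situations. Nor do they say whether, when AIC fails, some other method would succeed.

We study these questions for the process

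$$dZ(t)=f(t)\,dt+\frac{dB(t)}{\sqrt n},\qquad 0\le t\le 1, \tag{1}$$

where $B$ is standard Brownian motion and $f\in L_2[0,1]$ is unknown. Chakrabarti and Ghosh (2006) considered the nested models generated by an orthonormal basis. They showed that AIC attains the minimax rate in probability over Sobolev balls, and that after a lower truncation it is equivalent to a loss oracle, uniformly over those balls. We ask for which lists of models a uniform comparison with the oracle is possible at all.

We answer this for lists closed under intersection, formed from regressors with a bounded condition number. Such lists include nested models, hierarchical models, unions of blocks, and paths or subtrees of a tree. The answer depends on one combinatorial number, the rate $\beta^*$ at which the extensions of a model multiply, and the critical value is

$$\kappa=\tfrac12(1-\log2)=0.1534\ldots.$$

If $\beta^*<\kappa$, AIC is efficient uniformly in $f$, even though there may be exponentially many models. If $\beta^*=\kappa$, the same holds with a penalty decreasing to 2. If $\beta^*>\kappa$, no estimator is uniformly efficient, whether it uses selection, averaging or shrinkage. So on these lists, apart from a vanishing correction at the critical value, AIC is efficient whenever anything is. We know of no earlier necessary and sufficient condition of this kind.

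The proofs borrow several devices. Closures in intersection-closed classes come from learning theory (Helmbold et al. 1990). The passage to a well spread subfamily is the one used for sunflowers (Alweiss et al. 2021). Lower bounds are derived from the identity of Guo et al. (2005), as in Niles-Weed and Zadik (2020) and Zadik (2026). Lemma 3.4 is a statistical analogue of a counting bound of Barvinok and Samorodnitsky (2007). The main new step is that a finite branching rate forces the list to be subexponentially small in every place where a signal can lie (Lemmas 3.1 and 3.2). This makes the upper and lower bounds meet.

Section 2 states the theorems and Sect. 3 proves the first two. Section 4 contains the counter-example for lists that are not closed, and some applications.

## 2 Preliminaries, notations and theorems

Let $\mathcal H$ be a real separable Hilbert space. We observe $Y=f+\epsilon/\sqrt n$, where $f\in\mathcal H$ and $\epsilon$ is standard Gaussian white noise on $\mathcal H$. Model (1) is the case $\mathcal H=L_2[0,1]$. Regression with $n$ observations and $\mathcal N(0,1)$ errors is the case $\mathcal H=\mathbb R^n$ with $\|x\|^2=n^{-1}\sum x_i^2$.

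The regressors are finitely or countably many elements $\phi_i$ of $\mathcal H$ satisfying

$$K^{-1}\sum c_i^2\le\Big\|\sum c_i\phi_i\Big\|^2\le\sum c_i^2 \tag{2}$$

for all finite sums. An orthonormal system has $K=1$. A *list* $\mathcal M_n$ is a nonempty collection of finite sets of indices, called *models*. It is *closed* if the intersection of two models is a model. The space, the regressors and the list may depend on $n$, but $K$ does not.

Let $P_V$ be the orthogonal projection onto the span of $\{\phi_i:i\in V\}$. The loss and risk of least squares in model $V$, and the oracle risk, are

$$L(V)=\|P_VY-f\|^2,\qquad r_V=\|f-P_Vf\|^2+\frac{|V|}n,\qquad r^*=\inf_{V\in\mathcal M_n}r_V .$$

The rule $\mathrm{AIC}_\lambda$ selects a model $\hat V_\lambda$ maximizing

$$Q(V)=\|P_VY\|^2-\frac{\lambda|V|}{n}$$

over the whole list, and estimates $f$ by $P_{\hat V_\lambda}Y$. The case $\lambda=2$ is AIC.

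Fix positive integers $m_n\to\infty$, growing as slowly as we like. They play the part of the lower truncation of Chakrabarti and Ghosh (2006). We say that an estimator $\hat f$ *attains the factor* $\rho$ if there are $\delta_n\to0$ such that, for all large $n$,

$$E\|\hat f-f\|^2\le\rho\,r^*+\delta_n\Big(r^*+\frac{m_n}n\Big)\qquad\text{for all }f\in\mathcal H. \tag{3}$$

It is *efficient* if it attains the factor 1.

For a model $A$, let $N(A,k)$ be the number of models $V\supseteq A$ with $|V\setminus A|\le k$. Put

$$e_n(\beta)=\sup_{A\in\mathcal M_n,\ k\ge0}\frac{\log N(A,k)-\beta k}{|A|+k+m_n},\qquad \beta^*=\inf\{\beta\ge0:e_n(\beta)\to0\}, \tag{4}$$

with $\inf\emptyset=\infty$. We call $\beta^*$ the *branching rate*. Since $0\le e_n(\beta)\le e_n(\beta')+\beta'-\beta$ for $\beta<\beta'$, a finite infimum in (4) is attained. Finally let

$$h(x)=x-1-\log x,\qquad\text{so that }\kappa=h(2)/2 .$$

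**Theorem 2.1** *Suppose that the lists are closed and (2) holds. The following are equivalent.*

(a) *Some estimator is efficient.*

(b) $\beta^*\le\kappa$.

(c) $\mathrm{AIC}_{\lambda_n}$ *is efficient for some sequence* $\lambda_n\downarrow2$.

*If $\beta^*<\kappa$, one may take $\lambda_n=2$. In both cases the rule can be taken to satisfy also*

$$L(\hat V_{\lambda_n})\Big/\inf_{V\in\mathcal M_n}L(V)\to1 \tag{5}$$

*in probability, uniformly over all $f$ with $r^*\ge m_n/n$.*

*Remark* The correction to the penalty can be needed when $\beta^*=\kappa$. Take orthonormal regressors, and let the list consist of $\emptyset$ and $\lceil m_n/P(\chi^2_{m_n}>2m_n)\rceil$ disjoint sets of size $m_n$. Then $\beta^*=\kappa$. At $f=0$ we have $r^*=0$, but the loss of AIC exceeds $2m_n/n$ with probability tending to one.

**Theorem 2.2** *Suppose that the lists are closed, (2) holds and $\beta^*<\infty$. Let $\Lambda$ be the smallest number $\lambda\ge2$ with $h(\lambda)\ge2\beta^*$. Then $\mathrm{AIC}_{\lambda_n}$ attains the factor $\Lambda-1$ for some sequence $\lambda_n\downarrow\Lambda$. If, for some integers $D_n\ge m_n$,*

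$$\log\#\{V\in\mathcal M_n:|V|=D_n\}\ge(\beta^*-o(1))D_n, \tag{6}$$

*then no estimator attains a smaller factor.*

Condition (6) is the homogeneity condition of the abstract. It says that the list as a whole grows at its branching rate.

**Theorem 2.3** *There are orthonormal regressors, finite lists that are not closed, and integers $m_n\to\infty$ with the following properties. Some selection rule followed by least squares is efficient. No rule maximizing $\|P_VY\|^2-\mathrm{pen}_n(V)$, with a non-random function $\mathrm{pen}_n$, is efficient.*

## 3 Proofs

We multiply $Y$ and $f$ by $\sqrt n$. Thus $Y=f+\epsilon$ and $r_V=b_V+|V|$, where $b_V=\|f-P_Vf\|^2$, and $m_n/n$ becomes $m_n$.

In this section the lists are closed. Since models are finite, a set $J$ contained in some model is contained in a smallest one, denoted by $\bar J$. When $\beta^*<\infty$ we have $e_n:=e_n(\beta^*)\to0$ and, for large $n$,

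$$\log N(A,k)\le\beta^*k+e_n(|A|+k+m_n). \tag{7}$$

Taking $A=\bar\emptyset$ shows that there are then finitely many models of each size.

The symbol $o(s)$ denotes a quantity bounded by $s$ times a null sequence in $n$. That sequence may depend on the lists and on constants fixed in advance, but not on $s$, on $f$, or on the models under discussion. We use the Gaussian concentration inequality and the bound $P(|\chi^2_d-d|>2\sqrt{dx}+2x)\le2e^{-x}$ (Boucheron et al. 2013).

*Proof of Theorem 2.1.* There are four steps.

**Step 1.** We derive two structural consequences of a finite branching rate.

**Lemma 3.1** *Suppose $\beta^*<\infty$. For every $D\ge0$ and every finite set $W$,*

$$\log\#\{V\cap W:V\in\mathcal M_n,\ |V|\le D\}=o(D+|W|+m_n).$$

*Proof* Let $I$ be a set of size $v$ that is shattered by the models of size at most $D$; that is, each subset of $I$ equals $V\cap I$ for such a model $V$. Then $\bar J\cap I=J$ and $|\bar J|\le D$ for every $J\subseteq I$.

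Fix an integer $q\ge3$, put $j=\lfloor v/(2q)\rfloor$, and suppose first that $j\ge1$. There is a set $J\subseteq I$ with $|J|\le(q-1)j$ such that

$$|\overline{J\cup J'}\setminus\bar J|\le D/q\qquad\text{for all }J'\subseteq I\setminus J\text{ with }|J'|=j .$$

Otherwise we could start from $\emptyset$ and add $q$ sets $J'$ in succession, each enlarging the closure by more than $D/q$. The final closure would have more than $D$ elements.

The models $\overline{J\cup J'}$ are distinct, and there are at least $\binom{qj}{j}\ge q^j$ of them. By (7), $j\log q\le\beta^*D/q+e_n(2D+m_n)$. Hence, also when $j=0$,

$$v\le2q+\frac{2\beta^*D+2qe_n(2D+m_n)}{\log q}.$$

Let $q=q_n\to\infty$ so slowly that $q_ne_n\to0$ and $q_n/m_n\to0$. Then every shattered set has size at most $v_0=u_n(D+m_n)$, where $0<u_n\to0$. By the lemma of Sauer (1972), the number of sets $V\cap W$ is at most

$$\sum_{i\le v_0}\binom{|W|}i\le u_n^{-v_0}(1+u_n)^{|W|}.$$

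Taking logarithms gives the result. □

The next lemma shows that, as far as a given signal is concerned, every model can be replaced by a submodel taken from a small collection.

**Lemma 3.2** *Suppose $\beta^*<\infty$, and fix $t\ge1$ and $\zeta>0$. The following holds for all large $n$. Let $s\ge m_n$ and let $A_0$ be a model. Let $u$ be a Gaussian vector in a finite-dimensional subspace of $\mathcal H$, possibly constant, with covariance at most $tI$ and $E\|u\|^2\le ts$. Then to each model $V\supseteq A_0$ with $|V|\le s$ one can assign a non-random model $A(V)$, its core, such that $A_0\subseteq A(V)\subseteq V$, there are at most $e^{o(s)}$ cores, and*

$$E\max_V\|(P_V-P_{A(V)})u\|^2\le\zeta s .$$

*Proof* By (2), for every $x\in\mathcal H$ and every model $V$,

$$\sum_{i\in V}\langle\phi_i,x\rangle^2\le\|P_Vx\|^2\le K\sum_{i\in V}\langle\phi_i,x\rangle^2, \tag{8}$$

and also $\sum_i\langle\phi_i,x\rangle^2\le\|x\|^2$.

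Fix $a>0$ and an integer $p$. For a model $A$ put

$$g_i^A=\langle\phi_i,u-P_Au\rangle,\qquad W_A=\{i:E(g_i^A)^2>a^2\}.$$

Then $\sum_iE(g_i^A)^2\le ts$, so $|W_A|\le ts/a^2$. Given $V$, define

$$A_{j+1}=\overline{A_j\cup(V\cap W_{A_j})}\subseteq V,\qquad 0\le j<p,$$

and let $A(V)=A_p$. The model $A_{j+1}$ is determined by $A_j$ and $V\cap W_{A_j}$. By Lemma 3.1, the collection $\mathcal A$ of all models $A_0,\dots,A_p$ obtained as $V$ varies has at most $e^{o(s)}$ members.

Let $X_A^2$ be the supremum of $\sum_{i\in F}(g_i^A)^2$ over sets $F$ disjoint from $W_A$ with $|F|\le s$. A normal variable $g$ satisfies $Eg^4\le3(Eg^2)^2$. So the Cauchy–Schwarz inequality gives

$$EX_A^4\le s\sum_{i\notin W_A}E(g_i^A)^4\le3a^2ts^2 .$$

Moreover $X_A$ is a 1-Lipschitz function of $u$, so $P(X_A>EX_A+x)\le e^{-x^2/(2t)}$. Thus $X=\max_{A\in\mathcal A}X_A$ satisfies

$$EX^2\le2\sqrt{3t}\,as+4t(1+\log|\mathcal A|)=2\sqrt{3t}\,as+o(s).$$

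Put $d_j=\|(P_V-P_{A_j})u\|^2$. Apply (8) to $x=u-P_{A_j}u$, first for $V$ and then for $A_{j+1}$. Since $V\cap W_{A_j}\subseteq A_{j+1}$,

$$d_j\le K\Big\{X^2+\sum_{i\in A_{j+1}}(g_i^{A_j})^2\Big\}\le K\{X^2+d_j-d_{j+1}\}.$$

Hence $d_{j+1}\le(1-1/K)d_j+X^2$, and $d_p\le(1-1/K)^p\|u\|^2+KX^2$ for every $V$. It remains to choose $p$ large and $a$ small, depending only on $K$, $t$ and $\zeta$. □

**Step 2.** We bound the loss of the generalized criterion.

**Lemma 3.3** *Suppose $\beta^*<\infty$, and fix $\lambda\ge2$ with $h(\lambda)>2\beta^*$. For large $n$ the maximum of $Q$ is attained almost surely, and uniformly in $f$,*

$$E\{L(\hat V_\lambda)-(\lambda-1)r^*\}_++E\Big\{r^*-\inf_VL(V)\Big\}_+=o(r^*+m_n).$$

*Proof* Choose $0<\lambda''<1<\lambda'<\lambda$ with $h(\lambda')\ge2\beta^*$ and $h(\lambda'')\ge2\beta^*$. Put $\eta=\lambda-\lambda'$, and fix a small $\zeta\in(0,1)$. Below, $C$ denotes constants depending only on $\lambda$ and $\lambda'$.

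Let $U$ be a model with $r_U=r^*$. Group the models by the integer $s_V=\lceil\max(r_V,m_n)\rceil$, and consider those with $s_V=s$.

For such a model, $\|P_Vf-P_Uf\|\le2\sqrt s$. By (2), the coefficients of $P_Vf$ indexed by $V\setminus U$ have Euclidean norm at most $2\sqrt{Ks}$. Deleting them shows that $A_0=V\cap U$ satisfies $b_{A_0}\le9Ks$. By Lemma 3.1 there are at most $e^{o(s)}$ possible sets $A_0$. For each of them apply Lemma 3.2 to the constant vector $u=f-P_{A_0}f$, with $t=9K$ and tolerance $\zeta^2$. In this way every $V$ with $s_V=s$ receives a core $A\subseteq V$ with

$$\|(P_V-P_A)f\|^2\le\zeta^2s, \tag{9}$$

and there are at most $e^{o(s)}$ cores in all. Write $k=|V\setminus A|$.

Let $\Omega\ge0$ be the smallest number such that, for all $V$ and with $z=\zeta s_V+\Omega$,

$$\big|\|P_A\epsilon\|^2-|A|\big|\le z,\qquad\big|\|P_U\epsilon\|^2-|U|\big|\le z,\qquad|\langle(P_A-P_U)f,\epsilon\rangle|\le z, \tag{10}$$

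$$\lambda''k-z\le\|(P_V-P_A)\epsilon\|^2\le\lambda'k+z. \tag{11}$$

We claim that $E\Omega\to0$ uniformly in $f$. The variables in (10) are centred chi-squares with at most $s$ degrees of freedom and centred normals with variance at most $6s$. Each exceeds $\zeta s+w$ in absolute value with probability at most $2e^{-c(s+w)}$, where $c>0$ is a constant. There are $e^{o(s)}$ of them.

For (11), Chernoff's bound gives

$$P(\chi_k^2>\lambda'k+x)\le\exp\{-kh(\lambda')/2-(1-1/\lambda')x/2\},$$

$$P(\chi_k^2<\lambda''k-x)\le\exp\{-kh(\lambda'')/2-(1/\lambda''-1)x/2\}.$$

By (7), a given core and a given $k\le s$ arise from at most $e^{\beta^*k+o(s)}$ models. The factor $e^{\beta^*k}$ is cancelled by the choice of $\lambda'$ and $\lambda''$. After decreasing $c$ we obtain

$$P(\Omega>w)\le\sum_{s\ge m_n}e^{o(s)-c(s+w)},$$

which proves the claim.

By (9) and (11),

$$\|(P_V-P_A)Y\|^2\le(1+\zeta)(\lambda'k+z)+(1+1/\zeta)\zeta^2s_V\le\lambda'k+Cz .$$

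Therefore

$$Q(V)-Q(A)\le-\eta k+Cz. \tag{12}$$

Next,

$$Q(A)=\|f\|^2-b_A-(\lambda-1)|A|+2\langle P_Af,\epsilon\rangle+\|P_A\epsilon\|^2-|A|,$$

and the same identity holds for $U$. Since $\lambda\ge2$, (10) gives

$$Q(A)-Q(U)\le(\lambda-1)r^*-r_A+4z. \tag{13}$$

We have $r_V\le r_A+k$ and $s_V\le r_V+2m_n$. So for small $\zeta$ the sum of the right sides of (12) and (13) tends to $-\infty$ as $|V|\to\infty$. The maximum of $Q$ is therefore attained.

Let $V=\hat V_\lambda$. The core $A$ is a model, so $Q(V)\ge Q(A)$, and (12) gives $k\le Cz$. Since $Q(V)\ge Q(U)$, (12) and (13) give $r_A\le(\lambda-1)r^*+Cz$. By (10) and (11),

$$\max\{r_V,L(V)\}\le r_A+\lambda'k+2z\le(\lambda-1)r^*+Cz .$$

Insert the bound on $r_V$ into $z\le\zeta(r_V+2m_n)+\Omega$. For small $\zeta$ this yields $z\le C\zeta(r^*+m_n)+2\Omega$, and hence

$$L(\hat V_\lambda)\le(\lambda-1)r^*+C\zeta(r^*+m_n)+C\Omega .$$

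Finally, let $V$ be any model and suppose $3\zeta\le\lambda''$. By (9)–(11) and $s_V\le r_A+k+2m_n$,

$$L(V)\ge r_A+\lambda''k-3z\ge(1-3\zeta)r^*-6\zeta m_n-3\Omega .$$

Take expectations, let $n\to\infty$, and then let $\zeta\to0$. □

**Step 3.** We prove lower bounds that apply to every estimator.

Let $A_0$ be a model. Let $\mathcal F$ be a nonempty finite family of models that contain $A_0$ and have size $D=|A_0|+\ell$. Put $\Pi_V=P_V-P_{A_0}$. Let $R$ be the supremum of the Bayes risks for estimating $g$ from $g+\epsilon$, over priors with finite second moment carried by the union of the ranges of $\Pi_V$, $V\in\mathcal F$. This is a finite-dimensional problem.

Take $f=g_0+g$, where $g_0\sim\mathcal N(0,\sigma^2P_{A_0})$ is independent of $g$. Then $r^*\le D$ almost surely, and the Bayes risks of the two orthogonal components add. Letting $\sigma\to\infty$, we see that if some estimator attains the factor $\rho$, then

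$$|A_0|+R\le\rho D+o(D+m_n). \tag{14}$$

We use the following identity of Guo et al. (2005). For a finite-dimensional random vector $g$ with finite second moment, independent of $\epsilon$, the mutual information satisfies

$$I(g;g+\epsilon)=\frac12\int_0^1M_g(\tau)\,d\tau,\qquad M_g(\tau)=E\big\|g-E[g\mid\sqrt\tau g+\epsilon]\big\|^2. \tag{15}$$

The union of the ranges of the $\Pi_V$ is a cone. So any $g$ carried by it satisfies

$$M_g(\tau)\le\min\{E\|g\|^2,\ R/\tau\}. \tag{16}$$

**Lemma 3.4** $\log|\mathcal F|\le4\ell+4KR$.

*Proof* Let $V$ be uniform on $\mathcal F$, with entropy $H=\log|\mathcal F|$. Enumerate the indices outside $A_0$ that occur in $\mathcal F$, and put

$$\xi_i=1\{i\in V\},\qquad p_i=P(\xi_i=1\mid\xi_1,\dots,\xi_{i-1}),\qquad c_i=2\xi_i\sqrt{\log(1/p_i)},$$

with $c_i=0$ when $\xi_i=0$. By the chain rule for entropy, $E\|c\|^2=4\sum_iE\,p_i\log(1/p_i)\le4H$.

Let $x=c+\epsilon'$, where $\epsilon'$ is a standard normal vector. Given $\xi_1,\dots,\xi_{i-1}$, the variable $x_i$ has law $\mathcal N(0,1)$ or $\mathcal N(a,1)$ according as $\xi_i$ is 0 or 1, where $a^2=4\log(1/p_i)$. The entropy of a Bernoulli$(q)$ variable is at most $2\sqrt{q(1-q)}$. So, given the earlier indicators, the conditional entropy of $\xi_i$ given $x_i$ is at most

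$$2\sqrt{p_i(1-p_i)}\,e^{-a^2/8}\le2p_i .$$

By the chain rule, the conditional entropy of $V$ given $x$ is at most $2\sum_iEp_i=2\ell$. Thus $I(c;x)=I(V;x)\ge H-2\ell$.

The vectors $\phi_i-P_{A_0}\phi_i$, $i\notin A_0$, also satisfy (2). Let $g=\sum c_i(\phi_i-P_{A_0}\phi_i)$, which lies in the range of $\Pi_V$. The linear map $c\mapsto g$ is a contraction. So $\sqrt\tau g+\epsilon$ can be simulated from $\sqrt\tau c+\epsilon'$ by applying this map and adding independent noise. With the lower bound in (2) and with (16), this gives

$$M_c(\tau)\le KM_g(\tau)\le KR/\tau .$$

Also $M_c(\tau)\le4H$, so $M_c(\tau)\le2\sqrt{HKR/\tau}$. By (15),

$$H-2\ell\le2\sqrt{HKR}\le H/2+2KR .\qquad\square$$

Lemma 3.4 loses a constant factor. The next lemma is sharp.

**Lemma 3.5** *Suppose $\beta^*<\infty$. Fix $t>1$ and put $\gamma=h(1+t)/2$. Along a sequence of values of $n$, let $A_0$ and $\mathcal F$ be as above, with $D+m_n=O(\ell)$. Suppose that, uniformly over models $A\supseteq A_0$,*

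$$\frac{\#\{V\in\mathcal F:V\supseteq A\}}{|\mathcal F|}\le\exp\{-\gamma|A\setminus A_0|+o(\ell)\}. \tag{17}$$

*Then $R\ge(t-o(1))\ell$.*

*Proof* Let $V$ be uniform on $\mathcal F$. Given $V$, let $g\sim\mathcal N(0,t\Pi_V)$, and put $x=g+\epsilon$. We work in the span of the ranges of all the $\Pi_V$. For a projection $\Pi$ of rank $d$, the log likelihood ratio of $\mathcal N(0,I+t\Pi)$ to $\mathcal N(0,I)$ is

$$\Psi_\Pi(x)=\frac{t}{2(1+t)}\|\Pi x\|^2-\frac d2\log(1+t).$$

So the Kullback–Leibler divergence of the law of $x$ from $\mathcal N(0,I)$ is

$$T=E\log\operatorname*{ave}_{V'\in\mathcal F}\exp\Psi_{\Pi_{V'}}(x),$$

where ave denotes the average. We show that $T=o(\ell)$.

Fix $\zeta>0$ and condition on $V$. Apply Lemma 3.2 to $u=g$ with $s=D+m_n$. Each $V'\in\mathcal F$ gets a core $A=A(V')$, and there are at most $e^{o(\ell)}$ cores. Write $d_A=|A\setminus A_0|$. Since $\Psi_{\Pi_{V'}}=\Psi_{\Pi_A}+\Psi_{P_{V'}-P_A}$, the logarithm in the definition of $T$ is at most

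$$\max_A\{\Psi_{\Pi_A}(x)-\gamma d_A\}+\log\operatorname*{ave}_{V'}\exp\{\gamma d_A+\Psi_{P_{V'}-P_A}(x)\}. \tag{18}$$

In the first term,

$$\Psi_{\Pi_A}(x)-\gamma d_A=\frac t2\Big\{\frac{\|\Pi_Ax\|^2}{1+t}-d_A\Big\}.$$

Given $V$, the vector $x$ is centred Gaussian with covariance at most $(1+t)I$. So the last expression in braces is stochastically smaller than $\chi^2_{d_A}-d_A$, where $d_A\le\ell$. The expected maximum over $e^{o(\ell)}$ cores is therefore at most $o(\ell)$.

For the second term, note that $E[\exp\Psi_\Pi(g+\epsilon)\mid g]=\exp(t\|\Pi g\|^2/2)$. Apply Jensen's inequality to the expectation over $\epsilon$. The expectation of the second term of (18) is then at most

$$\frac t2E\max_{V'}\|(P_{V'}-P_{A(V')})g\|^2+\log\operatorname*{ave}_{V'}e^{\gamma d_{A(V')}}\le\frac t2\zeta s+o(\ell).$$

Here we grouped the models $V'$ by their cores and used (17). Since $s=O(\ell)$ and $\zeta$ is arbitrary, $T=o(\ell)$.

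Now $I(g;x)=E\|g\|^2/2-T=t\ell/2-T$. Suppose that $R\le w\ell$ for a fixed $w\in(0,t)$. Then (15) and (16) give

$$I(g;x)\le\frac{w\ell}2\{1+\log(t/w)\},$$

that is, $T\ge w\ell\,h(t/w)/2$. This is impossible for large $n$. □

**Step 4.** We now prove the equivalences.

Suppose (b) holds. Lemma 3.3 applies to every fixed $\lambda>2$. By a diagonal argument, its conclusion also holds along a sequence $\lambda_n$ decreasing slowly enough to 2. This gives (c), and Markov's inequality gives (5). If $\beta^*<\kappa$, Lemma 3.3 applies directly to $\lambda=2$. Clearly (c) implies (a).

Suppose (a) holds. By (14), $R\le\ell+o(D+m_n)$ for all $A_0$ and $\mathcal F$. Put $b=4(1+K)$. Lemma 3.4 gives

$$\log|\mathcal F|\le b\ell+o(D+m_n). \tag{19}$$

This holds for every finite family of extensions of $A_0$ by $\ell$ indices, hence for the family of all of them. Summing over $\ell\le k$ costs only $\log(k+1)=o(k+m_n)$. Therefore $\beta^*\le b<\infty$, and Lemma 3.5 is available.

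Assume that $\beta^*>\kappa$. Choose $\gamma\in(\kappa,\beta^*)$, and then $t>1$ with $h(1+t)=2\gamma$. Since $e_n(\gamma)$ does not tend to zero, there is $c>0$ such that, for infinitely many $n$, some model $A_1$ and some integer $k$ satisfy

$$\log N(A_1,k)\ge\gamma k+2c(|A_1|+k+m_n).$$

For large such $n$, there is then $D\le|A_1|+k$ for which the family $\mathcal G$ of models of size $D$ containing $A_1$ satisfies

$$\log|\mathcal G|\ge\gamma(D-|A_1|)+c(D+m_n).$$

Among the models $A$ contained in some member of $\mathcal G$, let $A_0$ maximize

$$\log\#\{V\in\mathcal G:V\supseteq A\}+\gamma|A| .$$

Put $\mathcal F=\{V\in\mathcal G:V\supseteq A_0\}$ and $\ell=D-|A_0|$. Maximality gives (17). Comparison with $A=A_1$ gives $\log|\mathcal F|\ge c(D+m_n)$. Hence (19) implies $\ell\ge c(D+m_n)/(2b)$ for large $n$.

Lemma 3.5 now gives $R\ge(t-o(1))\ell$, while (14) gives $R\le(1+o(1))\ell$. Since $t>1$, this is a contradiction. Thus (a) implies (b). □

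*Proof of Theorem 2.2.* Lemma 3.3 applies to every $\lambda>\Lambda$, and a diagonal argument gives the first assertion.

Assume (6), and suppose that some estimator attains the factor $\rho$. Applying (14) with $A_0$ a model of size $D_n$ and $\mathcal F=\{A_0\}$ gives $\rho\ge1$. This settles the case $\Lambda=2$.

If $\Lambda>2$, then $h(\Lambda)=2\beta^*$. Take $A_0=\bar\emptyset$, and let $\mathcal F$ be the family of all models of size $D_n$. By (6) and (7), the proportion of $\mathcal F$ containing a given model $A$ is at most $\exp\{-\beta^*|A|+o(D_n)\}$. For $A=A_0$ the proportion is one, so $|A_0|=o(D_n)$ and $\ell/D_n\to1$. Thus (17) holds with $t=\Lambda-1$. Lemma 3.5 and (14) give $\rho\ge\Lambda-1$. □

## 4 Discussion

### A counter-example for lists that are not closed

*Proof of Theorem 2.3.* We use orthonormal regressors and the scaling of Sect. 3. Fix a large integer $d$, and put $s=m_n=nd$.

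Let $U$ consist of $n$ pairs of blocks, each block having $d$ indices, so that $|U|=2s$. Keeping one block from each pair gives $2^n$ sets $S$ of size $s$. To each $S$ attach $\lfloor2^{-n}e^{sh(3/2)}\rfloor$ sets $T$ of size $2s$. All the sets $T$ are disjoint from each other and from $U$. The list consists of $U$ and the sets $S\cup T$ with $T$ attached to $S$. Note that $r^*\ge2s$ for every $f$.

*Penalized criteria fail.* Let $a=E|X-X'|/(2d)$, where $X$ and $X'$ are independent $\chi^2_d$ variables. Then $a\sqrt d\to\sqrt{2/\pi}$ as $d\to\infty$. By the law of large numbers, the largest and smallest values of $\|P_S\epsilon\|^2$ are $(1\pm a)s+o_p(s)$.

The noise on the sets $T$ attached to the maximizing $S$ is independent of the noise on $U$. By Cramér's theorem, the largest $\|P_T\epsilon\|^2$ among these sets is $2xs+o_p(s)$, where $x>1$ solves $h(x)=h(3/2)-(\log2)/d$. Thus $x=3/2-O(1/d)$. We can therefore fix $d$ and $c>0$ such that $a<0.1$ and $2x-1+a>2+3c$.

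Since $h(0.6)>h(3/2)$, Chernoff's bound gives $\min_T\|P_T\epsilon\|^2\ge1.2s$ with probability tending to one. Also $\|P_U\epsilon\|^2=2s+o_p(s)$. So, with probability tending to one,

$$\max_V\|P_V\epsilon\|^2-\|P_U\epsilon\|^2>(2+3c)s,\qquad\min_{V\ne U}\|P_V\epsilon\|^2\ge2.1s. \tag{20}$$

Suppose first that $\mathrm{pen}_n(V)-\mathrm{pen}_n(U)\le(2+2c)s$ for all $V$. Take $f=0$, so that $r^*=2s$. On the event (20), $U$ is not selected and the loss is at least $2.1s$.

Otherwise the inequality fails for some $V=S\cup T$. Take $f$ in the range of $P_T$ with $\|f\|^2=(1+c)s$, so that $r^*=3s$. Then

$$\|P_VY\|^2-\|P_UY\|^2=(2+c)s+o_p(s),$$

so $V$ is selected with probability tending to zero. By (20), every other model has loss at least $(3+c)s+o_p(s)$. In both cases the rule is not efficient.

*An efficient rule.* Fix $\eta\in(0,1)$. Call $U$ eligible, and call $S\cup T$ eligible if $\|P_TY\|^2\ge(3+\eta)s$. Let $\hat V$ be the choice of AIC among the eligible models. The probability statements below are uniform in $f$.

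Let $\mathcal B$ consist of $U$ and the models with $\|P_Tf\|^2>\eta^2s/100$. The sets $T$ are disjoint and a model contains at most one of them, so $|\mathcal B|\le2+100r^*/(\eta^2s)$. A model outside $\mathcal B$ can be eligible only if $\|P_T\epsilon\|^2\ge(3+\eta/2)s$. The probability that this happens for some $T$ is at most

$$\exp\{sh(3/2)-sh(3/2+\eta/4)\}\to0 .$$

Since $\log|\mathcal B|=o(r^*)$, the chi-square and normal tail bounds show that, with probability tending to one, all $V,V'\in\mathcal B$ satisfy

$$|L(V)-r_V|\le\eta r_V,\qquad|Q(V)-Q(V')+r_V-r_{V'}|\le\eta(r_V+r_{V'}).$$

If the best model is $S\cup T$ and $\|P_Tf\|^2>(1+2\eta)s$, then it is eligible with probability tending to one, by Chebyshev's inequality. In all other cases $r_U\le r^*+2\eta s\le(1+\eta)r^*$. Hence, with probability tending to one,

$$L(\hat V)\le\frac{(1+\eta)^3}{1-\eta}\,r^*. \tag{21}$$

To pass to expectations, let $\Xi=\max_V\|P_V\epsilon\|^2$, for which $E\Xi^2=O(s^2)$. If the best model $S\cup T$ is not eligible, then $\|P_Tf\|^2\le8s+2\Xi$. So there is always an eligible $V'$ with $b_{V'}\le r^*+8s+2\Xi$. From $Q(\hat V)\ge Q(V')$ we get

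$$\|P_{V'\setminus\hat V}Y\|^2\le\|P_{\hat V\setminus V'}Y\|^2+6s,$$

and therefore $b_{\hat V}\le5b_{V'}+6\Xi+12s$. Thus $L(\hat V)/r^*$ has a uniformly bounded second moment, and (21) holds in expectation up to $o(r^*)$. Letting $\eta=\eta_n$ decrease slowly to zero gives an efficient rule. □

### Applications to closed lists

In the following examples the regressors may be any system satisfying (2).

*Subexponential lists.* If there are $e^{o(D+m_n)}$ models of size at most $D$, then $\beta^*=0$. This recovers the known efficiency of AIC for the nested list, with no upper truncation.

*Paths in a tree.* Attach $d$ regressors to each node of an infinite binary tree. Let the models be $\emptyset$ and the finite paths starting at the root; Arias-Castro et al. (2008) studied detection of such paths. Here $N(A,k)\le2^{k/d+1}$, and there are $2^{j-1}$ models of size $jd$. So $\beta^*=(\log2)/d$ and (6) holds. Thus AIC is efficient when $d\ge5$, although the list grows exponentially. When $d\le4$ no estimator is efficient, and Theorem 2.2 gives the exact factor.

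*Subtrees.* In the same tree, take all finite rooted subtrees as models, as in CART (Donoho 1997). There are at most $4^{D/d}$ models of size $D$, so the overall growth rate is as small as we please when $d$ is large. However, a subtree with $w-1$ nodes has at least $\binom wj$ extensions by $j$ nodes. Taking $j/w$ small and fixed, and letting $w\to\infty$, shows that $\beta^*=\infty$. No estimator is efficient, for any $d$. The number of models of each dimension therefore does not decide efficiency.

*Unions of blocks.* Form as many disjoint blocks of length $\lceil c\log n\rceil$ as possible from $n$ regressors, take all their unions, and suppose $\log m_n=o(\log n)$. Counting unions of $j$ blocks gives $\beta^*=1/c$, and (6) holds with $j=m_n$. Efficient estimation is possible exactly when $c\ge1/\kappa=6.517\ldots$. For $c=1$, the number $\Lambda=4.505\ldots$ solves $\lambda-\log\lambda=3$, and it is the block thresholding constant of Cai (1999). By Theorem 2.2 the best attainable factor is $3.505\ldots$.

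### Scope of the results

The proofs show why Akaike's constant matches the threshold for all estimators. A signal of variance $t$ per regressor can be hidden among the extensions of a model when $2\beta^*>h(1+t)$. Missing it costs $t$ per regressor while the oracle pays 1, so it does harm exactly when $t>1$. Pure noise can overcome the penalty $\lambda$ when $2\beta^*>h(\lambda)$. The two conditions coincide at $t=1$ and $\lambda=2$.

The impossibility statements concern bounds that are uniform in $f$. They do not rule out efficiency at a particular $f$. For lists that are not closed, Theorem 2.3 shows that penalized criteria do not suffice, and we have no characterization of efficiency in that case. Regressors with unbounded condition number are also not covered.
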